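# Identifying generic threshold-linear networks from a few recorded neurons when all inputs are unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Different neural circuits can produce the same activity. The ambiguity is worse when most neurons are hidden and their inputs vary in unknown ways. We study this degeneracy among threshold-linear networks with generic weights, along trajectories in which neurons cross threshold transversally and one at a time. The recording is noise-free. The number of hidden neurons is unknown, and every neuron receives its own unknown, time-varying input.

Suppose first that the inputs are smooth, that at least two neurons cross threshold, and that none stays active throughout. We prove that the input currents of any two neurons determine, up to relabeling and rescaling, the active set at every time and every *exposed* synapse. A synapse is exposed if, at some crossing, its target is active and its source is active or crossing. The remaining synapses cannot be recovered even from all the firing rates, and one current does not suffice.

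For inputs that are only $C^N$, with $N\ge3$, we find a trade-off between smoothness and recording size. Consider sequential activity with at most $s$ other neurons active at each crossing, recorded through neurons that stay below threshold. Then $2+\lceil s/(N-2)\rceil$ recorded neurons suffice, and traveling waves require at least $1+\lceil s/(N-2)\rceil$. Neither bound depends on the size of the network.

## 1 Introduction

Threshold-linear networks (TLNs) are a standard model for relating connectivity to dynamics. They support multistability, limit cycles and chaos [2], and their graphs can be designed to produce sequential attractors [3]. Londono Alvarez [1] used them to model counters, locomotor gaits and sequences of gaits. In the course of that work she observed that different TLNs can produce what appears to be the same attractor. This is an instance of *degeneracy*, a phenomenon well known in biological circuits [4]. Section 7.1 of [1] asks which networks share a firing pattern, and how much of a network must be observed in order to reconstruct it.

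Two obstacles make the second question difficult. Most neurons are hidden, and a circuit is driven by inputs that the experimenter does not see. In a linear network the second obstacle is fatal: if every neuron has an arbitrary input, then any weight matrix can produce any smooth activity.

Here we show that thresholds remove this obstacle. When a neuron crosses threshold, its output has a kink. The kink spreads through the neurons that are active at that moment, becoming one derivative smoother at each synapse. Smooth inputs cannot imitate it or cancel it. The shape of the kink is unknown, but it enters every recorded signal as the same factor, so it drops out when two signals are compared. What remains depends only on the weights.

**Summary of results.** All results concern *simple* trajectories, whose threshold crossings are transversal and occur one at a time. The positive results compare two generic networks, of possibly different sizes, up to relabeling and rescaling of hidden neurons. We write $s$ for a bound on the number of other neurons active at a crossing.

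| Unknown inputs | Recorded currents | Outcome |
|---|---|---|
| $C^\infty$ | $1$ | an inhibitory network cannot be told from its transpose |
| $C^\infty$, or $C^N$ with $N\ge 2s+2$ | $2$ | exposed synapses are determined |
| $C^N$ | at least $2+\lceil s/(N-2)\rceil$ | exposed synapses are determined for sequential activity |
| $C^N$ | at most $\lceil s/(N-2)\rceil$ | a continuum of networks fits a traveling wave |

- **Theorem 4.4** gives the second row, provided that at least two neurons cross threshold and none is always active. It also covers always-active neurons under an additional condition.
- **Corollary 3.4** and **Proposition 3.5** show that this is sharp. One current is not enough, and the firing rates of all neurons do not determine any unexposed synapse.
- **Theorem 5.3** gives the last two rows, for recorded neurons that stay below threshold. It fixes the required number of recorded neurons to within one.
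- **Proposition 6.1** returns to constant inputs. It computes the dimension of the convex set of networks that share a periodic orbit of a generic network, when each neuron fires one burst per period and each burst contains another neuron's crossing.

**Earlier work.** Albertini and Sontag [5] proved that the weights of a recurrent network with a suitable activation, such as $\tanh$, are determined by its responses to all inputs. Identifiability from partial measurements has been studied for linear [6] and nonlinear [7] networks with a known graph and known excitations, and for linear circuits recorded over several sessions [8]. For rectified units, Biswas and Fitzgerald [9] describe the weights compatible with given steady states. Sun, Ching and Akutsu [10] count the observed nodes needed to recover the state of a known discrete-time network. We know of no earlier result that recovers hidden connectivity from one trajectory with an arbitrary unknown input at every neuron.

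We borrow three ideas. Kinks have been used to recover feedforward ReLU networks from queries [11, 12]. Thresholds have been proposed as a source of causal information in spiking networks [13]. Cancelling an unknown source by comparing two outputs is the basis of blind channel identification [14]. We also use Kalman's theorem on minimal realizations [15].

The paper is organized as follows. Section 2 fixes the setting. Section 3 computes what one crossing reveals and proves the negative results. Section 4 treats two recorded neurons, and Section 5 treats inputs of finite smoothness. Section 6 discusses degeneracy of attractors and open questions. Appendix A verifies that our conditions on the weights are generic.

## 2 Review of relevant background

### 2.1 Threshold-linear networks with unknown inputs

A TLN on $[n]=\{1,\dots,n\}$ is the system

$$\frac{dx}{dt}=-x+[y]_+,\qquad y=Wx+b(t). \tag{1}$$

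Here $W$ is a real matrix with zero diagonal, and $[\cdot]_+=\max(\cdot,0)$ acts entrywise. We place no restriction on the signs of the weights. The input $b$ is of class $C^N$ on a compact interval $I$, where $3\le N\le\infty$. We call $x$ the *firing rates* and $y$ the *currents*, and we put $r=[y]_+$.

The neurons in $O=\{1,\dots,d\}$ are *recorded*, and the others are *hidden*. The *recording* is the function $y_O$ on $I$. Let $C$ be the matrix formed by the first $d$ rows of $W$.

For $\rho,\tau\subseteq[n]$, we write $W_{\tau\rho}$ for the submatrix with rows $\tau$ and columns $\rho$. We abbreviate $W_\rho=W_{\rho\rho}$, and write $C_\rho$ for the columns $\rho$ of $C$. Vectors indexed by a subset are extended by zero. Finally,

$$\chi_\rho(w)=\det(wI-W_\rho),\qquad \chi_\emptyset=1.$$

Relabeling hidden neurons does not change the recording. Neither does *rescaling* them, which means choosing $\kappa_i>0$, with $\kappa_i=1$ on $O$, and replacing $x_i,\ b_i,\ W_{ij}$ by $\kappa_ix_i,\ \kappa_ib_i,\ \kappa_iW_{ij}/\kappa_j$.

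### 2.2 Switches and exposed synapses

Neuron $k$ is *active* when $y_k>0$, and it *switches* when $y_k=0$. Note that $y$ is $C^1$.

**Definition 2.1.** A trajectory is *simple* if all switches occur in the interior of $I$, no two neurons switch at the same time, and $y_k'\ne0$ at every switch of $k$.

A simple trajectory has finitely many switches. Between consecutive switches, $y$ is $C^N$ up to the endpoints. A neuron that never switches is *tonic* if it is always active, and *silent* otherwise. The firing rate of a silent neuron is a multiple of $e^{-t}$, which can be absorbed into the inputs. So silent hidden neurons are undetectable, and we ignore them when comparing networks.

**Definition 2.2.** The *wall* of a switch is the pair $(\tau,k)$, where $k$ is the switching neuron and $\tau$ is the set of active neurons at that instant. We write $\sigma=\tau\cup\{k\}$. The *width* of a trajectory is the largest value of $|\tau|$. A synapse $W_{\ell j}$, with $\ell\neq j$, is *exposed* if $\ell\in\tau$ and $j\in\sigma$ for the wall of some switch. It is *directly exposed* if this happens with $j=k$.

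### 2.3 Minimal realizations

We use the following classical result.

**Theorem 2.3** (Kalman; see [15]). *Let $A$ be $q\times q$, let $\beta\in\mathbb R^q$, and let $\Gamma$ be $d\times q$. Suppose the entries of $\Gamma(wI-A)^{-1}\beta$ have a least common denominator of degree $q$. Then the vectors $A^i\beta$ span $\mathbb R^q$ (controllability), and no nonzero vector is annihilated by all the $\Gamma A^i$ (observability). If a triple $(\tilde A,\tilde\beta,\tilde\Gamma)$ of the same size gives the same rational function, then there is an invertible $T$ with*

$$TA=\tilde AT,\qquad T\beta=\tilde\beta,\qquad \tilde\Gamma T=\Gamma .$$

## 3 What a threshold crossing reveals

### 3.1 The jump formula

Let $f$ be continuous, and $C^N$ on each side of a time $t_0$. We collect the jumps of its derivatives in the series

$$Jf=\sum_{i=1}^N\big(f^{(i)}(t_0^+)-f^{(i)}(t_0^-)\big)u^i .$$

We rewrite this series in the variable $z=u/(1+u)$. The symbol $\equiv$ means equality modulo $z^{N+1}$ unless another modulus is given. For $N=\infty$ it means equality of formal series. Thus $f$ is $C^N$ across $t_0$ exactly when $Jf\equiv0$.

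To each wall we attach the vector

$$v=v^{\tau,k}=e_k+z(I-zW_\tau)^{-1}W_{\tau k}. \tag{2}$$

It is the unique vector of series supported on $\sigma$ with $v_k=1$ and $v_\ell=z(Wv)_\ell$ for $\ell\in\tau$. It depends only on exposed synapses.

**Lemma 3.1** (jump formula). *At a switch with wall $(\tau,k)$, put $\alpha=Jr_k$. Then $\alpha=|y_k'(t_0)|\,z+O(z^2)$, and*

$$Jr\equiv\alpha v,\qquad Jx\equiv z\alpha v,\qquad Jy\equiv z\alpha Wv .$$

*In particular $Jy_O\equiv z\alpha\,Cv$, and the jump of $y_O''$ is $|y_k'(t_0)|\,Ce_k$.*

*Proof.* The slope of $r_k$ jumps by $|y_k'(t_0)|$, whichever way $k$ crosses. Differentiating $x'+x=r$ repeatedly gives $(1+u)Jx\equiv uJr$, that is, $Jx\equiv zJr$. Since $Jb\equiv0$, we get $Jy\equiv zWJr$.

Near $t_0$ we have $r_\ell=y_\ell$ for $\ell\in\tau$, and $r_\ell=0$ for $\ell\notin\sigma$. Hence

$$Jr_\tau\equiv zW_\tau Jr_\tau+zW_{\tau k}\,\alpha .$$

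Solving for $Jr_\tau$ gives $Jr\equiv\alpha v$. The other formulas follow. ∎

The inputs enter only through the scalar series $\alpha$. Since $z\alpha$ vanishes to order exactly two, the recording determines $Cv$ modulo $z^{N-1}$, up to an invertible scalar factor.

**Example 3.2.** Suppose hidden neuron $3$ switches while only hidden neuron $4$ is active. Then

$$Cv=Ce_3+zW_{43}\,Ce_4 .$$

The jump in the second derivative of the recording points along $Ce_3$. The jump in the third derivative has a component along $Ce_4$, and this component measures $W_{43}$. So a synapse between two hidden neurons can be read off with no knowledge of the input to either.

### 3.2 What cannot be recovered

The jump formula has a converse.

**Lemma 3.3.** *Consider a simple trajectory of $W$, and let $\tilde W$ be another network on the same neurons. Suppose that for the wall of each switch there is a scalar series $\lambda$ with $\lambda(0)>0$ and*

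$$\lambda\,\tilde C\tilde v\equiv Cv \pmod{z^{N-1}} .$$

*Suppose also that $\lambda=1$ whenever the switching neuron is recorded. Then, for some $C^N$ input, $\tilde W$ has a simple trajectory with the same active sets and the same recording.*

*Proof.* We construct the currents first and define the input afterwards. At each switch put $\tilde\alpha=\lambda\alpha$. We look for a continuous, piecewise $C^N$ function $\tilde y$, with the same signs as $y$ at all times, such that at each switch

$$J[\tilde y_k]_+\equiv\tilde\alpha,\qquad J\tilde y\equiv z\tilde\alpha\,\tilde W\tilde v. \tag{3}$$

Set $\tilde y_O=y_O$. The conditions in (3) on recorded neurons then hold by hypothesis.

If $k$ is hidden, the first condition prescribes the jet of $\tilde y_k$ on its active side. The prescribed slope has the correct sign because $\lambda(0)>0$. For every other hidden neuron $\ell$, choose on one side any jet with value $y_\ell(t_0)$. The second condition now prescribes the jets on the opposite side. It changes neither values nor slopes, because its right side is $O(z^2)$.

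Realize these jets near each switch by polynomials, or by Borel's theorem if $N=\infty$. Join the pieces by a partition of unity, which preserves signs.

Put $\tilde r=[\tilde y]_+$. For $\ell\in\tau$ we have $J\tilde r_\ell\equiv z\tilde\alpha(\tilde W\tilde v)_\ell=\tilde\alpha\tilde v_\ell$, so $J\tilde r\equiv\tilde\alpha\tilde v$. Let $\tilde x$ solve $\tilde x'=-\tilde x+\tilde r$, and define $\tilde b=\tilde y-\tilde W\tilde x$. Then $J\tilde x\equiv z\tilde\alpha\tilde v$, so (3) gives $J\tilde b\equiv0$ at every switch. Thus $\tilde b$ is $C^N$. ∎

The same construction, with no recorded neurons and $\tilde\alpha=z$, shows that any network can be driven by smooth inputs through any sequence of active sets that changes one neuron at a time.

**Corollary 3.4** (one current is not enough). *Let $d=1$, and suppose $W_{1k}W_{k1}>0$ for all $k\ne1$. For every simple trajectory of $W$, the transpose $W^{\mathsf T}$ produces the same recording and the same active sets under some $C^N$ input. If neuron $1$ does not switch, so does every network whose first row has the same signs as that of $W$.*

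*Proof.* If $k\ne1$, then $Cv$ and $\tilde C\tilde v$ are scalar series whose constant terms have the same nonzero sign. Take $\lambda$ to be their quotient. If $k=1$, then $Cv=zW_{1\tau}(I-zW_\tau)^{-1}W_{\tau1}$ is unchanged by transposition, so take $\lambda=1$. Now apply Lemma 3.3. ∎

The hypothesis holds whenever all off-diagonal weights are negative. Rescaling preserves the products $W_{ij}W_{jk}W_{ki}$, while transposition generically changes them. So the ambiguity affects exposed synapses as soon as all six synapses among some three neurons are exposed.

**Proposition 3.5** (unexposed synapses). *Let $x$ be a simple trajectory of $W$, and let $\tilde W$ agree with $W$ on all exposed synapses. Then $x$ is also a simple trajectory of $\tilde W$, for some $C^N$ input.*

*Proof.* Fix $\ell$ and put $g=((\tilde W-W)x)_\ell$. By Lemma 3.1, $Jg=O(z^2)$ at every switch. Moreover $Jg\equiv0$ when $\ell\in\tau$, since $v$ is supported on $\sigma$.

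Set $\tilde y_\ell=y_\ell$ wherever $y_\ell\ge0$. Elsewhere choose $\tilde y_\ell<0$, as in Lemma 3.3, so that $J\tilde y_\ell\equiv Jy_\ell+Jg$ at every switch. Then $[\tilde y_\ell]_+=r_\ell$, and $\tilde b_\ell=\tilde y_\ell-(\tilde Wx)_\ell$ is $C^N$. ∎

## 4 Two recorded neurons

In this section $d=2$, and we write $w=1/z$.

### 4.1 A determinant factorization

Clearing denominators in (2) gives a pair of polynomials in $w$,

$$m^{\tau,k}=\chi_\tau\,Cv^{\tau,k}=w^{|\tau|}\,Ce_k+\text{lower terms}.$$

The Schur complement formula gives $(wI-W_\sigma)v=(\chi_\sigma/\chi_\tau)e_k$. Therefore $m=m^{\tau,k}$ is the numerator of a transfer function on each side of the wall:

$$\frac{m}{\chi_\tau}=Ce_k+C_\tau(wI-W_\tau)^{-1}W_{\tau k},\qquad \frac{m}{\chi_\sigma}=C_\sigma(wI-W_\sigma)^{-1}e_k. \tag{4}$$

One switch will reveal this numerator. To find the denominators we compare two walls of the same active set. For $\rho\subseteq[n]$ and distinct $j,k\in[n]$, define

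$$D_\rho^{jk}=\det\big(m^{\rho\setminus j,\,j},\ m^{\rho\setminus k,\,k}\big).$$

**Lemma 4.1.** *Let $\eta=\rho\setminus\{j,k\}$. Then $D_\rho^{jk}=\chi_\rho\,\psi$, where*

$$\psi=\chi_\eta\det\big(Cv^{\eta,j},Cv^{\eta,k}\big)=\det\begin{pmatrix}wI-W_\eta&-W_{\eta j}&-W_{\eta k}\\ C_\eta&Ce_j&Ce_k\end{pmatrix}.$$

*The polynomial $\psi$ has degree at most $|\eta|$, and its coefficient of $w^{|\eta|}$ is $\det(Ce_j,Ce_k)$.*

*Proof.* The two expressions for $\psi$ agree by the Schur complement formula, and the last statement follows from either one.

Write $p_j=v^{\eta,j}$ and $p_k=v^{\eta,k}$. For $a,c\in\{j,k\}$, let $S_{ac}=((wI-W)p_c)_a$. The $2\times2$ matrix $S$ is the Schur complement of $wI-W_\eta$ in $wI-W_{\eta\cup\{j,k\}}$. Hence

$$\chi_{\eta\cup j}=\chi_\eta S_{jj},\qquad \chi_{\eta\cup k}=\chi_\eta S_{kk},\qquad \chi_{\eta\cup\{j,k\}}=\chi_\eta\det S .$$

The characterization after (2) gives $v^{\eta\cup j,k}=p_k-(S_{jk}/S_{jj})p_j$. Thus

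$$m^{\eta,k}=\chi_\eta Cp_k,\qquad m^{\eta\cup j,k}=\chi_\eta C(S_{jj}p_k-S_{jk}p_j),$$

and likewise with $j$ and $k$ exchanged. It follows that $D^{jk}_\rho$ equals $\chi_\eta^2\det(Cp_j,Cp_k)$ times $1$, $S_{jj}$, $S_{kk}$ or $\det S$. These four cases correspond to $\rho=\eta$, $\eta\cup j$, $\eta\cup k$ and $\eta\cup\{j,k\}$. In each case the product is $\chi_\rho\psi$. ∎

So the eigenvalues of $W_\rho$ are among the roots of $D^{jk}_\rho$. Because $W$ has zero diagonal, they sum to zero. Generically, this singles them out.

**Definition 4.2.** A network is *generic* if the following conditions hold.

- **(G1)** The columns of $C$ are pairwise linearly independent, and $W_\rho$ is invertible whenever $|\rho|\ge2$.
- **(G2)** For all $\tau$ and $k\notin\tau$, the greatest common divisor of the two entries of $m^{\tau,k}$ is $w$ if $O\subseteq\tau$, and $1$ otherwise.
- **(G3)** Count the nonzero roots of $D_\rho^{jk}$ with multiplicity. If $|\rho|\ge2$, the only nonempty collection of them with sum zero is the spectrum of $W_\rho$. If $|\rho|\le1$, there is no such collection.

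These conditions involve neither the input nor the trajectory, and rescaling preserves them.

**Lemma 4.3.** *For each $n\ge2$, every zero-diagonal matrix outside the zero set of some nonzero polynomial with rational coefficients is generic.*

The proof is in Appendix A.

### 4.2 The identification theorem

**Theorem 4.4** (two neurons suffice). *Let $W$ and $\tilde W$ be generic networks of any sizes. Consider simple trajectories of each on $I$, with arbitrary $C^N$ inputs. Assume that $N=\infty$, or that both trajectories have width at most $s$ and $N\ge2s+2$. Suppose that at least two neurons of $W$ switch, and that*

$$y_1=\tilde y_1,\qquad y_2=\tilde y_2\qquad\text{on } I .$$

*Then, after relabeling and rescaling the hidden neurons of $\tilde W$:*

1. *The two networks have the same active set at every time, and $\tilde Ce_k=Ce_k$ for every switching neuron $k$.*
2. *If $W$ has no tonic neuron, then $\tilde W_{\ell j}=W_{\ell j}$ for every exposed synapse.*
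3. *Suppose tonic neurons are allowed, but each switching neuron is inactive at some switch of another neuron. Then $\tilde W_{\ell j}=W_{\ell j}$ for every exposed synapse between switching neurons.*
4. *In the situation of (2) or (3), if both inputs are real analytic, then $\tilde r_k=r_k$ on $I$ for every switching neuron $k$.*

*Proof.* **Step 1: matching the switching neurons.** By Lemma 3.1 and (G1), the switches of either network are exactly the times at which $y_O''$ jumps. The jump is a positive multiple of $Ce_k$. Since the columns of $C$ are pairwise independent, two switches belong to the same neuron exactly when their jumps are parallel. The same holds for $\tilde W$.

We can therefore relabel and rescale so that the same neuron $k$ switches in both networks at each switching time, and $\tilde Ce_k=Ce_k$. A recorded neuron is matched with itself, since its current vanishes at its switches. It needs no rescaling, since $y_k'=\tilde y_k'$.

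**Step 2: the numerators agree.** Consider a switch with walls $(\tau,k)$ and $(\tilde\tau,k)$. Lemma 3.1 gives

$$\det(Cv,\tilde C\tilde v)\equiv0\pmod{z^{N-1}} .$$

Multiplying by $\det(I-zW_\tau)\det(I-z\tilde W_{\tilde\tau})$ turns the left side into a polynomial in $z$ of degree at most $|\tau|+|\tilde\tau|$. This degree is less than $N-1$, so the polynomial vanishes. Hence $m$ and $\tilde m$ are parallel over $\mathbb R(w)$.

The recording shows whether both recorded neurons are active. So $O\subseteq\tau$ if and only if $O\subseteq\tilde\tau$. By (G2), $m$ and $\tilde m$ are then constant multiples of each other. Their leading coefficients agree by Step 1. Thus

$$\tilde m=m,\qquad |\tilde\tau|=|\tau| .$$

**Step 3: the denominators and active sets agree.** Call the interval between two consecutive switches a *junction* if the switches belong to different neurons. The junctions divide the switches into *runs*. All switches in a run have the same wall. Since at least two neurons switch, every run is adjacent to a junction.

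Let a junction be bounded by switches of $j$ and $k$, and let its active sets be $\rho$ and $\tilde\rho$. By Step 2, both networks give the same polynomial $D=D^{jk}_\rho$. This polynomial determines $\chi_\rho$. Indeed, by (G3), $|\rho|\ge2$ exactly when some nonempty collection of nonzero roots of $D$ sums to zero, and that collection is the spectrum. Otherwise $\chi_\rho=1$ if $D$ is constant, and $\chi_\rho=w$ if it is not. Therefore

$$\tilde\chi_{\tilde\rho}=\chi_\rho,\qquad |\tilde\rho|=|\rho| .$$

For the adjacent wall $(\tau,k)$, we have $k\in\rho$ exactly when $|\rho|=|\tau|+1$. So $k$ is in the same state in both networks during this junction. It also switches at the same times in both, so it is in the same state at all times. Every switching neuron bounds some junction, so this applies to all of them.

Since $|\tilde\rho|=|\rho|$, the networks have equally many tonic neurons. Giving these the same labels proves (1).

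**Step 4: a change of basis at each junction.** Let a junction with active set $\rho$ be adjacent to the wall $(\tau,k)$, so that $\rho=\tau$ or $\rho=\sigma$. The entries of $m$ have no root in common with $\chi_\rho$. Indeed, by (G2) their only possible common root is $w=0$. That case requires $|\tau|\ge2$, and then $\chi_\rho(0)\neq0$ by (G1).

Both networks realize the same function $m/\chi_\rho$ in the form (4). Theorem 2.3 gives an invertible matrix $T_\rho$ with

$$T_\rho W_\rho=\tilde W_\rho T_\rho,\qquad \tilde C_\rho T_\rho=C_\rho, \tag{5}$$

and

$$T_\rho e_k=e_k\ \text{ if }\rho=\sigma,\qquad T_\rho W_{\tau k}=\tilde W_{\tau k}\ \text{ if }\rho=\tau. \tag{6}$$

Equation (5) implies $\tilde C_\rho\tilde W_\rho^{\,i}T_\rho=C_\rho W_\rho^{\,i}$ for all $i$. By observability, (5) has only one solution. So $T_\rho$ depends only on $\rho$, and not on the wall used to construct it.

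**Step 5: gluing the changes of basis.** Consider two consecutive junctions, separated by a run with wall $(\tau,k)$. If their active sets are equal, they have the same matrix $T_\rho$.

Otherwise their active sets are $\tau$ and $\sigma$, and both characteristic polynomials agree with those of $\tilde W$. By Cramer's rule, (5) and (6),

$$e_k^{\mathsf T}(wI-W_\sigma)^{-1}e_k=\frac{\chi_\tau}{\chi_\sigma}=e_k^{\mathsf T}(wI-\tilde W_\sigma)^{-1}e_k=e_k^{\mathsf T}T_\sigma(wI-W_\sigma)^{-1}e_k .$$

Controllability gives $e_k^{\mathsf T}T_\sigma=e_k^{\mathsf T}$. Together with $T_\sigma e_k=e_k$, this shows that $T_\sigma=T'\oplus1$. Restricting (5) to $\tau$ and using uniqueness gives $T'=T_\tau$.

Extend each $T_\rho$ by the identity outside $\rho$. We have shown that all junctions then give the same matrix $T$. It has two properties.

- If $k$ switches, then $Te_k=e_k$. To see this, take a junction bounded by a switch of $k$. Either $k\notin\rho$, or (6) applies.
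- If $\ell$ is inactive during some junction, then $e_\ell^{\mathsf T}T=e_\ell^{\mathsf T}$.

**Step 6: the weights.** If there are no tonic neurons, the first property gives $T=I$. Under the hypothesis of (3), each switching neuron is inactive during some run of another neuron, and hence during an adjacent junction. Both properties then apply, so $T$ is the identity on the switching neurons, plus a block on the tonic neurons.

In either case, $T$ preserves the coordinate subspaces of $\tau$ and $\sigma$ for every wall. Each wall is adjacent to a junction, where (5) and (6) give

$$T|_\tau\,W_{\tau\sigma}=\tilde W_{\tau\sigma}\,T|_\sigma. \tag{7}$$

Reading off the entries proves (2) and (3).

**Step 7: analytic inputs.** Here we may take $N=\infty$. By (7), $\tilde v=Tv$ and $\tilde\chi_\tau=\chi_\tau$ at every switch. Hence $\tilde C\tilde v=m/\chi_\tau=Cv$, and equality of the recordings forces $\tilde\alpha=\alpha$. Lemma 3.1 now gives $J(\tilde r-Tr)=0$.

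The function $\tilde r-Tr$ is analytic on each closed interval between switches, and none of its derivatives jumps. So it is analytic on $I$. For a switching neuron $k$, its $k$th entry is $\tilde r_k-r_k$. This vanishes on an interval where $k$ is inactive, and hence on all of $I$. ∎

Parts (1) and (2), together with Proposition 3.5, give a complete answer for these trajectories: two currents determine every synapse that the firing rates of the whole network could determine. The theorem applies to every simple trajectory that meets its hypotheses, including a single period of a limit cycle. If the recorded neurons are tonic, then $y_O=x_O'+x_O$, so their firing rates suffice for part (3).

## 5 Inputs of finite smoothness

Theorem 4.4 uses many derivatives. We now show that rougher inputs can be compensated by recording more neurons, and we find the rate of exchange.

In this section $3\le N<\infty$ and $M=N-2$. The recorded neurons are silent, as they would be if held below threshold to measure their input currents. We assume that the off-diagonal weights are *algebraically independent* over $\mathbb Q$, which holds for almost every matrix.

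**Definition 5.1.** A simple trajectory is *sequential* if at least two neurons switch, none is tonic, and every exposed synapse is directly exposed.

The last condition holds over a full period of any periodic pattern in which no burst lies inside another neuron's burst. Indeed, if a burst of $\ell$ overlaps a burst of $j$ and is not contained in it, then it contains a switch of $j$.

The basic example is a *traveling wave of width $s$*. Its hidden neurons form a ring of $n_0\ge2s+1$ nodes. The active set runs through

$$\{i+1,\dots,i+s\},\quad\{i+1,\dots,i+s+1\},\quad\{i+2,\dots,i+s+1\},\ \dots$$

for at least one full turn. There are $2n_0$ distinct walls and $2n_0s$ exposed synapses, all directly exposed.

For each wall, define

$$\varphi^{\tau,k}=\frac{Cv^{\tau,k}}{(Cv^{\tau,k})_1}\pmod{z^{M+1}} .$$

By Lemma 3.1, the recording determines $\varphi$ at every switch. Its constant term depends only on $Ce_k$, and it has $(d-1)M$ further coefficients.

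For the algebra it is convenient to rescale each switching neuron $k$ by the possibly negative number $C_{1k}$. This leaves every $\varphi$ unchanged. Restricted to the switching neurons, the first row of $C$ becomes all ones. The other rows of $C$ and the weights between switching neurons remain algebraically independent. We call this the *normalized form*. In it, $(Cv)_1=\sum_\ell v_\ell$, and the coefficients of $\varphi$ are polynomials in the weights.

**Lemma 5.2.** *Fix the walls of a sequential trajectory of width at most $s$, and suppose $(d-1)M\ge s$. Consider the map sending the exposed synapses to the coefficients of all the $\varphi^{\tau,k}$, with $C$ held fixed. Its differential is injective at every normalized pair $(W,C)$ whose free entries are algebraically independent.*

*Proof.* Injectivity means that some minor is nonzero, and the minors are polynomials over $\mathbb Q$. So it suffices to find one normalized pair at which it holds. We look among matrices with $W_{\ell j}=0$ unless $\ell>j$.

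For a wall $(\tau,k)$, consider the following property.

> (∗) If $\xi\in\mathbb R^\tau$ and $zC_\tau(I-zW_\tau)^{-1}\xi\equiv\mu\,Cv\pmod{z^{M+1}}$ for some scalar series $\mu$, then $\xi=0$.

The first row determines $\mu$ linearly from $\xi$. So (∗) is the injectivity of a linear map that depends polynomially on $(W,C)$.

Here is a triangular pair that satisfies (∗) for the given wall. Take $W_{\tau k}=0$ and $Ce_k=e_1$, so that $Cv=e_1$. Split $\tau$ into at most $d-1$ increasing directed paths with at most $M$ vertices each, and give their edges weight one. Let rows $2,\dots,d$ of $C_\tau$ select the terminal vertices of these paths. In these rows, the congruence says that $W_\tau^i\xi$ vanishes at every terminal vertex for $0\le i<M$. This forces $\xi=0$.

The triangular normalized pairs form an affine space, and there are finitely many walls. Hence some such pair satisfies (∗) at all walls simultaneously. Fix one.

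Suppose that a nonzero variation $\delta W$ of the exposed synapses lies in the kernel of the differential. At every wall we then have $C\,\delta v\equiv\mu\,Cv\pmod{z^{M+1}}$ for some $\mu$, where

$$\delta v=z(I-zW_\tau)^{-1}\,\delta W_{\tau\sigma}\,v .$$

Let $k$ be the largest index for which column $k$ of $\delta W$ is nonzero. Since the trajectory is sequential, there is a wall $(\tau,k)$ with $\delta W_{\tau k}\ne0$. By triangularity, $v$ is supported on indices at least $k$. Therefore $\delta W_{\tau\sigma}v=\delta W_{\tau k}$. This contradicts (∗) with $\xi=\delta W_{\tau k}$. ∎

**Theorem 5.3** (recording size versus smoothness). *Let $3\le N<\infty$ and $s\ge1$. Consider networks of any size with algebraically independent weights and $C^N$ inputs. Consider sequential trajectories of width at most $s$ in which the $d$ recorded neurons are silent.*

1. *Suppose $(d-2)(N-2)\ge s$. If two such trajectories have the same recording, then after relabeling and rescaling they have the same active sets and the same weights on all exposed synapses.*
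2. *Suppose $(d-1)(N-2)<s$, and the trajectory is a traveling wave of width $s$ on $n_0$ neurons. Then $W$ lies in a manifold of networks, of dimension at least*
$$2n_0\big(s-(d-1)(N-2)\big),$$
*all of which produce the same recording and active sets under suitable $C^N$ inputs. They differ only on exposed synapses, no two are rescalings of each other, and almost all have algebraically independent weights.*

*Thus the least $d$ that suffices for this class is either $1+\lceil s/(N-2)\rceil$ or $2+\lceil s/(N-2)\rceil$.*

*Proof.* (1) The columns of $C$ are pairwise independent, and so are those of $\tilde C$. Step 1 of the proof of Theorem 4.4 therefore applies. It matches the switching neurons and makes their columns in $C$ and $\tilde C$ equal. Passing to normalized form then rescales both networks by the same factors. At each switch, with walls $(\tau,k)$ and $(\tilde\tau,k)$, we have $\varphi=\tilde\varphi$.

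Let $\gamma$ be the last row of $C$. Let $K$ be the field generated over $\mathbb Q$ by the other rows of $C$ and by the weights of $W$ between switching neurons. The entries of $\gamma$ are algebraically independent over $K$.

The first $d-1$ components of the equations $\tilde\varphi=\varphi$ form a polynomial system over $K$, whose unknowns are the exposed synapses of $\tilde W$. Apply Lemma 5.2 to the second network, using only its first $d-1$ recorded neurons. The Jacobian of the system is injective at the actual weights, so they form an isolated complex solution. Hence these weights are algebraic over $K$.

The last component of $\varphi=\tilde\varphi$ reads

$$\gamma\left(\frac{v}{\sum_\ell v_\ell}-\frac{\tilde v}{\sum_\ell\tilde v_\ell}\right)\equiv0\pmod{z^{M+1}} .$$

All coefficients of the vector in parentheses are algebraic over $K$. By the independence of the entries of $\gamma$, that vector vanishes modulo $z^{M+1}$. Since $v_k=\tilde v_k=1$, its $k$th entry shows that the two denominators agree. So $v\equiv\tilde v\pmod{z^{M+1}}$.

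Since $M\ge1$, we can compare coefficients of $z$. This gives $W_{\tau k}=\tilde W_{\tilde\tau k}$, as vectors extended by zero. All weights are nonzero, so $\tau=\tilde\tau$. Thus the walls agree, as do all directly exposed synapses, and these are all the exposed synapses. The state of each switching neuron is seen at a switch of some other neuron, so the active sets agree too.

(2) Hold $C$ and all unexposed synapses fixed. The nonconstant coefficients of the $\varphi^{\tau,k}$ define an analytic map

$$\mathbb R^{2n_0s}\longrightarrow\mathbb R^{2n_0(d-1)M}.$$

By algebraic independence, its rank is maximal at $W$, and hence constant nearby. Its fiber near $W$ is therefore a connected analytic manifold of at least the stated dimension.

For $\tilde W$ in this fiber, put $\lambda=(Cv)_1/(C\tilde v)_1$ at each wall. Then $\lambda(0)=1$ and $\lambda C\tilde v\equiv Cv\pmod{z^{N-1}}$. No recorded neuron switches, so Lemma 3.3 supplies the required inputs.

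A nontrivial rescaling would change $C$, so no two members of the fiber are rescalings of each other. Finally, a nonzero polynomial over $\mathbb Q$ is nonzero at $W$, so it vanishes only on a null subset of the fiber. There are countably many such polynomials. ∎

For $d=2$, part (2) shows that identification can fail when $N<s+2$. So the condition $N\ge2s+2$ in Theorem 4.4 is within a factor of two of the best possible.

## 6 Further results, and open questions

### 6.1 Degeneracy of periodic orbits

It is shown in [1] that a trajectory shared by two TLNs with constant inputs is shared along the segment between them. That work asks for the shape of the full set of networks with a given attractor. The jump formula gives its dimension.

**Proposition 6.1.** *Let $W$ be generic, let $b$ be constant, and let $x$ be a simple periodic orbit. Suppose each neuron is active on exactly one arc per period, and that another neuron switches during this arc. Let $q_\ell$ be the number of neurons that are never active together with $\ell$. Then the set of all networks $(\tilde W,\tilde b)$ on the same neurons, with constant input, that have $x$ as a solution is convex and has dimension*

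$$\sum_{\ell}\max(0,\,q_\ell-1).$$

*Proof.* The conditions on different rows are independent. Put $h=((\tilde W-W)x+\tilde b-b)_\ell$. Row $\ell$ is admissible exactly when $h=0$ on the active arc of $\ell$ and $y_\ell+h\le0$ elsewhere. These conditions are convex. By transversality, the inequality follows from the equality when the change in parameters is small. So it remains to find the dimension of the linear space on which $h=0$ along the arc.

At a switch $(\tau,k)$ inside the arc, Lemma 3.1 gives $((\tilde W-W)v)_\ell=0$. As in Step 4 above, (G1), (G2) and Theorem 2.3 show that $(W_\sigma,e_k)$ is controllable. So the entries of $v$ on $\sigma$ are linearly independent over $\mathbb R$. Hence $\tilde W_{\ell j}=W_{\ell j}$ for all $j\in\sigma$. Every neuron that is active together with $\ell$ lies in some such $\sigma$.

The remaining $q_\ell$ firing rates are positive multiples of $e^{-t}$ along the arc. Therefore $h=0$ there exactly when $\tilde b_\ell=b_\ell$ and the changes in these $q_\ell$ weights satisfy one linear equation. That equation is nontrivial when $q_\ell\ge1$. ∎

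For such orbits, degeneracy comes entirely from pairs of neurons that never fire together. For example, if the orbit is a traveling wave of width $s$ on all $n\ge2s+2$ neurons, then the set has dimension $n(n-2s-2)$. By Theorem 4.4(4), two currents already determine $r$ among generic networks with constant inputs, up to relabeling and rescaling. They therefore determine the periodic orbit, and with it this convex set.

### 6.2 Open questions

Our results concern exact recordings. They rely on derivatives of high order, and we have proved no bound on sensitivity to noise. Theorem 5.3 shows that three derivatives suffice once $s+2$ silent neurons are recorded, which suggests where to look for a stable estimator.

We have also assumed a common time constant, no self-coupling, and generic weights in both of the networks being compared. Some restriction on the second network is necessary, since a neuron with no outgoing synapses can always be added. Combinatorial TLNs [2] have only two synaptic values and are not generic. Our theorems apply to almost all small perturbations of their weights, but not to the unperturbed networks. For which graphs do a few currents determine a combinatorial TLN?

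Finally, Theorem 5.3 leaves a gap of one neuron. Lemma 5.2 gives local uniqueness with $1+\lceil s/(N-2)\rceil$ recorded neurons, and we do not know when this is already global.

## Appendix A: Genericity calculations

We prove Lemma 4.3. Each of the finitely many conditions will follow from the nonvanishing of certain rational functions of $W$ over $\mathbb Q$. For each function it suffices to give one zero-diagonal matrix at which it is defined and nonzero.

We describe the examples as weighted graphs, with $W_{\ell j}$ the weight of $j\to\ell$ and all unlisted weights zero. If $W_\tau$ is acyclic, then $\chi_\tau=w^{|\tau|}$. In that case $(Wv^{\tau,k})_a$ is a sum over the paths from $k$ to $a$ with interior in $\tau$. Each path contributes its weight times $w^{-i}$, where $i$ is its number of interior vertices.

**Condition (G1).** Given $j\ne k$, we can write $O=\{a,a'\}$ with $a\ne k$ and $a'\neq j$. Then $\det(Ce_j,Ce_k)$ contains the monomial $W_{ak}W_{a'j}$. For $\det W_\rho$, use a cyclic permutation matrix.

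**Condition (G2).** If $a\in\tau\cap O$, then $(Cv)_a=wv_a$, so $w$ divides $m_a$. Divide both entries of $m$ by $w$ if $O\subseteq\tau$. We must show that the resultant of the two resulting polynomials is not identically zero.

Let $\ell_1,\dots,\ell_q$ be the hidden neurons in $\tau$. Choose $a\in O\setminus\{k\}$, with $a\in\tau$ if possible, and let $a'$ be the other recorded neuron. Give weight one to the following edges:

- $k\to\ell_1\to\dots\to\ell_q$ and $k\to a$;
- $\ell_q\to a$ and $\ell_q\to a'$, if $q\ge1$;
- $a\to a'$, if $a\in\tau$.

Put $(P,Q)=(w^q+1,\,1)$ if $q\ge1$, and $(P,Q)=(1,0)$ if $q=0$. Summing over paths gives

$$(m_a,m_{a'})=\begin{cases}(P,\ Q)&\text{if }a\notin\tau,\\ w^{|\tau\cap O|-1}\,(wP,\ wQ+P)&\text{if }a\in\tau.\end{cases}$$

In both cases the pair in parentheses is coprime, and $m_a$ has full degree $|\tau|$. So the resultant is nonzero.

**Condition (G3).** Use the block determinant for $\psi$ in Lemma 4.1. For $a\in\eta\cap O$, adding row $a$ of the upper block to row $a$ of the lower block gives $we_a^{\mathsf T}$. Hence $\psi=w^{|\eta\cap O|}\psi_0$, where $\psi_0$ has degree $q=|\eta\setminus O|$ under (G1). It suffices to arrange two properties.

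- (a) No nonempty proper collection of eigenvalues of $W_\rho$ sums to zero.
- (b) No nonempty collection of roots of $\psi_0$, together with any collection of eigenvalues of $W_\rho$, sums to zero.

In each case, the product of all the sums in question is symmetric in the eigenvalues and in the roots. It is therefore a rational function of $W$, defined wherever $\det(Ce_j,Ce_k)\ne0$.

Property (a) is vacuous for $|\rho|\le1$. Otherwise, let $W_\rho$ be the companion matrix of $(w-1)^{|\rho|-1}(w+|\rho|-1)$. Its diagonal is zero because its roots sum to zero, and no nonempty proper collection of these roots does.

For (b), write $O=\{a,a'\}$ with $a\ne k$ and $a'\ne j$. Let $\ell_1,\dots,\ell_q$ be the hidden neurons in $\eta$, and put $\ell_0=k$. Use the following edges:

- $\ell_0\to\ell_1\to\dots\to\ell_q$, with weight one;
- $\ell_i\to a$ with weight $g_i$, where $\sum_{i=0}^q g_iw^{q-i}=(w-1)^q$;
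- $j\to a'$ with weight $\varepsilon\neq0$.

Then $W_\eta$ is acyclic, $Cv^{\eta,j}=\varepsilon e_{a'}$, and $(Cv^{\eta,k})_a=\sum_i g_iw^{-i}$. Therefore $\psi_0=\pm\varepsilon(w-1)^q$, and every nonempty collection of its roots has sum at least one.

At $\varepsilon=0$ the whole graph is acyclic, so the eigenvalues of $W_\rho$ tend to zero with $\varepsilon$. For small $\varepsilon$, their absolute values sum to less than one, and (b) holds. ∎

## Bibliography

[1] J. Londono Alvarez. *Attractor-based models for sequences and pattern generation in neural circuits.* Ph.D. dissertation, The Pennsylvania State University, 2024. arXiv:2410.11012.

[2] K. Morrison, A. Degeratu, V. Itskov, and C. Curto. Diversity of emergent dynamics in competitive threshold-linear networks. *SIAM J. Appl. Dyn. Syst.*, 23(1):855–884, 2024.

[3] C. Parmelee, J. Londono Alvarez, C. Curto, and K. Morrison. Sequential attractors in combinatorial threshold-linear networks. *SIAM J. Appl. Dyn. Syst.*, 21(2):1597–1630, 2022.

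[4] A. A. Prinz, D. Bucher, and E. Marder. Similar network activity from disparate circuit parameters. *Nature Neuroscience*, 7:1345–1352, 2004.

[5] F. Albertini and E. D. Sontag. For neural networks, function determines form. *Neural Networks*, 6(7):975–990, 1993.

[6] J. M. Hendrickx, M. Gevers, and A. S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automat. Control*, 64(6):2240–2253, 2019.

[7] M. Vanelli and J. M. Hendrickx. Local identifiability of networks with nonlinear node dynamics. arXiv:2412.08472, 2024.

[8] Q. Simeon. Which partial recordings identify a neural circuit? Coverage conditions and a pooled-covariance estimator. arXiv:2603.18497, 2026.

[9] T. Biswas and J. E. Fitzgerald. Geometric framework to predict structure from function in neural networks. *Phys. Rev. Research*, 4:023255, 2022.

[10] L. Sun, W.-K. Ching, and T. Akutsu. On the number of observation nodes in recurrent neural networks with linear threshold and ReLU functions. arXiv:2608.29650, 2026.

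[11] D. Rolnick and K. P. Kording. Reverse-engineering deep ReLU networks. *International Conference on Machine Learning*, 2020.

[12] M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. *International Conference on Learning Representations*, 2020.

[13] B. J. Lansdell and K. P. Kording. Neural spiking for causal inference and learning. *PLoS Comput. Biol.*, 19(4), 2023.

[14] G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, 43(12):2982–2993, 1995.

[15] T. Kailath. *Linear Systems.* Prentice-Hall, 1980.
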